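# Near-optimal coresets for logistic regression from the PCA spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression on a large data matrix is often preceded by two reductions: principal component analysis (PCA) and the sampling of a coreset of rows. Li, Do, Ko and Canzar analyzed the combination. Their coreset has $\tilde O(k\mu^2/\epsilon^2)$ rows, where $\mu$ is the classification complexity of the top $k$ components, and its error has an additive term that does not shrink as the coreset grows. Here we give one formula for the required number of rows in terms of $\mu$, the singular values and the permitted error. The additive term can be made arbitrarily small, and it disappears under $\ell_2$ regularization. We prove a lower bound for prescribed singular values, valid for every weighted subset of rows, that matches the formula up to logarithmic factors under mild conditions on the leading singular values. On decaying spectra, the formula improves the best previous bounds by polynomial factors. For instance, if $\sigma_j\propto 1/j$, then $\tilde O(k/\epsilon^2)$ rows reduce the additive term by a factor $\epsilon$, with no assumption on $\mu$.

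## 1 Introduction

A coreset for logistic regression is a small weighted set of rows whose loss approximates the loss of the full data. Small coresets do not always exist, and Munteanu et al. [2] introduced the complexity measure $\mu$ to describe data that admit them. For high-dimensional data such as gene expression matrices, $\mu$ may be infinite, yet moderate after PCA.

This observation led Li, Do, Ko and Canzar [1] to study coresets for a matrix $H$ through its rank $k$ approximation $H_k$. Their main theorem takes a coreset $\tilde H$ of $\tilde O(k\mu(H_k)^2/\epsilon^2)$ rows and states, for the regularized loss $\mathcal L$ and the coefficients $\beta$ trained on $\tilde H$, that

$$|\mathcal L(\beta;\tilde H)-\mathcal L(\beta;H)|\le 2\sqrt n\,\sigma_{k+1}\|\beta\|_2+\epsilon\,\mathcal L(\beta;H_k).\tag{1}$$

The argument combines the sampling theorem of Mai, Musco and Rao [3] with a low-rank perturbation bound (see also [4]).

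The strongest earlier sampling bounds come from two separate lines of work. Munteanu and Omlor [5] need $\tilde O(\mu(H)d/\epsilon^2)$ rows, where $d$ is the number of features. This bound gains nothing from regularization or spectral decay. Alishahi, Munteanu, Omlor and Phillips [6] give dimension-free bounds for regularized losses, for example $\tilde O(\|H\|_F^2/(\lambda\epsilon^2))$ for unit rows and ridge parameter $\lambda$. These gain nothing from small $\mu$ and pay heavily for large singular values. The lower bounds in [6–8] do not prescribe the spectrum.

In this work we determine how these parameters interact. Each principal component contributes the smallest of three costs to the coreset size: one quadratic in its singular value, one linear, and one governed by $\mu(H_k)$. Under ridge regularization the linear option is absent. The sum of the costs can be polynomially smaller than both earlier bounds at once, and even than $k\mu(H_k)$.

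Several ingredients come from earlier work. Our spectral sampling scores are modeled on ridge leverage scores [9, 10]. The covering bound for Lewis weights is classical [11]. Bounding the variance in a chaining argument by the sampled loss is the device that gives linear dependence on $\mu$ in [5], and the self-bounding property of the loss is used as in [6, 12]. Our lower bound uses mirrored rows to control $\mu$, as in [8], and Fourier analysis on the cube, as in [13]. The new contributions are the spectral formula, the scale-dependent splitting of the spectrum that proves it, and hard instances with prescribed singular values.

## 2 Methods

Section 2.1 states the upper bound (Theorem 1) and the lower bound (Theorem 2) and outlines their proofs. Section 2.2 describes the sampling scheme. Complete proofs are in the Supplementary Sections. The letters $C,c$ denote positive absolute constants that may change between occurrences.

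### 2.1 Coreset size as a function of the spectrum

**Problem Setting** Let $H\in\mathbb R^{n\times d}$ be nonzero with rows $h_i$, let $y\in\{\pm1\}^n$, and put $\ell(t)=\ln(1+e^t)$. The loss and the regularized loss are

$$L(\beta;H)=\sum_{i=1}^n\ell(-y_i\langle h_i,\beta\rangle),\qquad \mathcal L(\beta;H)=L(\beta;H)+\tfrac\lambda2\|\beta\|_2^2 .$$

A coreset $\tilde H$ assigns weights $w_i\ge0$ to the rows. Its size is the number of nonzero weights, and $L(\beta;\tilde H)$ is the weighted sum. We fix a singular value decomposition $H=U\Sigma V^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, setting $\sigma_j=0$ beyond the rank. Its truncation to $k$ terms is $H_k$.

For a scale $\tau>0$ and $\alpha\in\{1,2\}$, put

$$R_\alpha(\beta)=n\big(\tau\|\beta\|_2/\sqrt n\big)^\alpha,\qquad F(\beta)=L(\beta;H)+R_\alpha(\beta).$$

We seek the guarantee

$$|L(\beta;\tilde H)-L(\beta;H)|\le\epsilon F(\beta)\qquad\text{for all }\beta\in\mathbb R^d.\tag{2}$$

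For $\alpha=1$, this permits the additive error $\epsilon\tau\sqrt n\|\beta\|_2$, which has the same form as in (1). For $\alpha=2$ and $\tau^2=\lambda/2$, it is a purely relative guarantee for $\mathcal L$.

**Theorem 1 (Main).** *Let $0\le k\le d$ and $\mu(H_k)\le\mu<\infty$ (see Definition 1). Define*

$$x_j=\frac{\sigma_j}{\tau},\qquad M=\mu\,(1+x_{k+1}^\alpha),\qquad \psi_j=\min\{M,\ x_j^\alpha,\ x_j^2\},\qquad D=1+\sum_j\psi_j.\tag{3}$$

*For $\epsilon,\delta\in(0,1/2]$, the scheme of Section 2.2 with*

$$m\ \ge\ C\,\frac{D}{\epsilon^2}\Big(\ln^3\frac D\epsilon+\ln\frac1\delta\Big)$$

*samples satisfies (2) with probability at least $1-\delta$.*

**Proof Outline for Theorem 1** The hypothesis on $H_k$ enters only through the following inequality for the full matrix.

**Lemma 1.** *For every $\beta$, we have $n+\|H\beta\|_1\le28\,M\,F(\beta)$.*

We then apply chaining to the sublevel sets of $F$. At each scale, the spectrum is split into three parts. Components with $x_j^\alpha>M$ are covered using Lewis weights and Lemma 1. Intermediate components are few, so a volume bound covers them. The remaining components are covered by the dual Sudakov inequality. The boundary between the last two parts moves with the scale, and this produces the linear cost in (3). Supplementary Section 2 has the details.

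**Complexity Measure $\mu$** For a vector $z$, write $z^+$ and $z^-$ for its positive and negative parts.

**Definition 1 ([2]).** *For a nonzero matrix $X$ with labels $y$, let*

$$\mu(X)=\sup_{\beta:\,X\beta\ne0}\frac{\|(\operatorname{diag}(y)X\beta)^+\|_1}{\|(\operatorname{diag}(y)X\beta)^-\|_1}\in[1,\infty].$$

*We set $\mu(0)=1$.*

In particular, $k=0$ and $\mu=1$ are always allowed in Theorem 1. This choice gives $\psi_j=\min\{x_j^\alpha,x_j^2\}$, even for separable data. The next theorem shows that all three costs in (3) are needed, as is the factor $1+x_{k+1}^\alpha$ in $M$.

**Theorem 2 (Lower bound for prescribed spectra).** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $\sigma_1\ge\dots\ge\sigma_d>0$, $0\le k\le d$, $\mu\ge1$, $\tau>0$, $\alpha\in\{1,2\}$ and $0<\epsilon\le\epsilon_0$. Use the notation (3), and let $\Lambda=\lceil10\log_2(D/\epsilon)\rceil$. Assume $d\ge2\Lambda$. If $\alpha=2$, also assume $\sigma_\Lambda\ge\tau$.*

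*For every integer $r\in[2\Lambda,d]$ there is a labeled matrix $H$, with exactly these singular values and with $\mu(H_k)\le\mu$, for which every coreset satisfying (2) has size at least*

$$\frac{c\,r\,\psi_r}{\epsilon^2\Lambda^{17}}.$$

*In particular, some such matrix requires $\dfrac{c}{\epsilon^2\Lambda^{17}\ln d}\displaystyle\sum_{j\ge2\Lambda}\psi_j$ rows.*

We have $\psi_1\le(\sigma_1/\sigma_{2\Lambda})^2\psi_{2\Lambda}$, and $D\le2\sum_j\psi_j$ whenever $\|H\|_F\ge\tau$. So, in the setting of Theorem 2, the worst-case coreset size is $D/\epsilon^2$ up to logarithmic factors, provided that $\|H\|_F\ge\tau$ and $\sigma_1/\sigma_{2\Lambda}\le\Lambda^{O(1)}$. The last condition holds for flat and power-law spectra.

**Proof Outline for Theorem 2** There are three steps.

(1) We arrange rows in about $r$ blocks. Each block contains $P$ groups of $Q$ row types. The groups and types are described by $O(\Lambda)$ coordinates shared among all blocks.

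(2) Mirrored rows enforce $\mu(H_k)\le\mu$. When $\sigma_{k+1}\ge\tau$, component $k+1$ is used to remove their loss. This accounts for the product in the definition of $M$.

(3) Second differences of the loss read off Fourier coefficients of the coreset weights in one group of every block. For $PQ$ about $\psi_r/\epsilon^2$, up to logarithms, they force the coreset to contain half of all types. A separate argument handles very small $\psi_r$.

Supplementary Section 3 has the details.

### 2.2 Coreset construction

**Importance Sampling** Let $k_*$ be the number of indices with $x_j^\alpha>M$. Let $\omega_i$ be the $\ell_1$ Lewis weights of $H_{k_*}$, which sum to $k_*$ (Supplementary Section 1). Define

$$\pi_i=M\omega_i+\sum_j\psi_jU_{ij}^2,\qquad p_i=\frac1{3n}+\frac{2\pi_i}{3\sum_{i'}\pi_{i'}}.$$

Draw $m$ indices independently from $p$. Each draw of $i$ adds $1/(mp_i)$ to $w_i$. Since $\psi_j=M$ for $j\le k_*$, we have $\sum_i\pi_i\le2D$, and hence

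$$p_i\ge\frac1{3n},\qquad p_i\ge\frac{\pi_i}{3D}.\tag{4}$$

The labels affect this distribution only through the number $\mu$. One sample therefore serves all one-versus-rest problems that share this bound on $\mu(H_k)$, after dividing $\delta$ by the number of classes.

**Uniform Sampling** The proof uses only (4) and $D\ge1+\sum_j\psi_j$. Theorem 1 thus also holds for uniform sampling, with $D$ replaced by $\max\{D,n\max_i\pi_i\}$.

## 3 Results

We now compare the theorems with earlier bounds. All results in this section are theoretical. We take $k\ge1$, $\sigma_{k+1}>0$ and $\mu=\mu(H_k)$. In our bounds, $\tilde O$ hides factors polylogarithmic in the displayed size and in $1/\delta$.

### 3.1 The additive error shrinks with the coreset

Let $\mathrm{sr}_k=\|H-H_k\|_F^2/\sigma_{k+1}^2$ be the stable rank of the discarded part.

**Corollary 1.** *For every $\theta\in[\epsilon,1]$, a sample of $\tilde O(\mu k/\epsilon^2+\mathrm{sr}_k/\theta^2)$ rows satisfies, with probability at least $1-\delta$ and for all $\beta$,*

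$$|\mathcal L(\beta;\tilde H)-\mathcal L(\beta;H)|\le\theta\sqrt n\,\sigma_{k+1}\|\beta\|_2+\epsilon L(\beta;H_k).$$

*Proof.* Apply Theorem 1 with $\alpha=1$, $\tau=\theta\sigma_{k+1}/\epsilon$ and accuracy $\epsilon/2$. Then $M\le2\mu$ and $D\le1+2\mu k+\epsilon^2\mathrm{sr}_k/\theta^2$. Since $\ell$ is 1-Lipschitz, $L(\beta;H)\le L(\beta;H_k)+\sqrt n\sigma_{k+1}\|\beta\|_2$. ∎

Suppose the spectrum decays enough that $\mathrm{sr}_k=O(\mu k)$. Taking $\theta=\epsilon$ then improves the size in [1] by a factor $\mu$, and simultaneously the additive term in (1) by a factor $2/\epsilon$.

Spectral decay is assumed informally in [1], and (1) can fail without it. Let $n$ be even, $\lambda=1$, $y=\mathbf 1$, and let $H$ be square with $HH^\top=I+ss^\top/n$ for a balanced sign vector $s$. Then $\sigma_1=\sqrt2$, all other singular values equal 1, and $\mu(H_1)=1$. Consider any coreset with $m=o(n/\ln^2n)$ rows and total weight at most $n^2$. Giving its rows margin $2\ln n$ and all other rows margin 0 shows that its optimal regularized loss is at most $1+2m\ln^2n=o(n)$. Its minimizer thus has norm $o(\sqrt n)$. At this minimizer, the left side of (1) is $n\ln2+o(n)$, whereas the right side with $k=1$ is $\epsilon n\ln2+o(n)$.

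If the sampled rows may be projected, no decay assumption is needed.

**Corollary 2.** *Let $K=k+\lceil\mu k/\epsilon^2\rceil$, and let $\bar\sigma\le\sigma_{k+1}$ be the root mean square of $\sigma_{k+1},\dots,\sigma_K$. A sample $\tilde H$ of $\tilde O(\mu k/\epsilon^2)$ rows of $H_K$ satisfies, with probability at least $1-\delta$ and for all $\beta$,*

$$|\mathcal L(\beta;\tilde H)-\mathcal L(\beta;H)|\le2\sqrt n\max\{\epsilon\sigma_{k+1},\bar\sigma\}\|\beta\|_2+\epsilon L(\beta;H_k).$$

*Proof.* Apply Corollary 1 to $H_K$ with $\theta=\max\{\epsilon,\bar\sigma/\sigma_{k+1}\}$. For this matrix, $\mathrm{sr}_k/\theta^2\le K-k$. Passing from $H_K$ to $H$ costs at most $\sqrt n\sigma_{K+1}\|\beta\|_2\le\sqrt n\bar\sigma\|\beta\|_2$. ∎

### 3.2 Regularization removes the additive error

**Corollary 3.** *With probability at least $1-\delta$, a sample of*

$$\tilde O\bigg(\frac1{\epsilon^2}\Big(1+\sum_j\min\Big\{\mu\Big(1+\frac{\sigma_{k+1}^2}{\lambda}\Big),\ \frac{\sigma_j^2}{\lambda}\Big\}\Big)\bigg)$$

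*rows of $H$ satisfies $|\mathcal L(\beta;\tilde H)-\mathcal L(\beta;H)|\le\epsilon\mathcal L(\beta;H)$ for all $\beta$. Its minimizer $\beta_{\tilde H}$ then obeys $\mathcal L(\beta_{\tilde H};H)\le\frac{1+\epsilon}{1-\epsilon}\min_\beta\mathcal L(\beta;H)$.*

*Proof.* Take $\alpha=2$ and $\tau^2=\lambda/2$ in Theorem 1. For the last claim, apply the guarantee at both minimizers. ∎

### 3.3 Decaying spectra weaken the dependence on $\mu$

We always have $D\le1+\|H\|_F^2/\tau^2$, and the choice $k=d$ gives $D\le1+\mu(H)d$. Up to logarithms, these are the bound of [6] for unit rows and the bound of [5]. Power laws show that $D$ can be much smaller than both.

**Corollary 4.** *Let $\sigma_j=\sigma_1j^{-a}$ for $j\le d$, with $a>1/2$ fixed, and let $\tau=\sigma_{k+1}$. If $a\alpha>1$, then $\tilde O(k\mu^{1-1/(a\alpha)}/\epsilon^2)$ rows suffice for (2). If $a\alpha\le1$, then $\tilde O(k/\epsilon^2)$ rows suffice, even when $\mu=\infty$.*

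*Proof.* Here $x_j=((k+1)/j)^a$, so $\sum_{j>k}x_j^2=O(k)$. If $a\alpha>1$, then

$$\sum_{j\le k}\psi_j\le\int_0^\infty\min\{2\mu,((k+1)/t)^{a\alpha}\}\,dt=O(k\mu^{1-1/(a\alpha)}).$$

If $a\alpha\le1$, apply Theorem 1 with rank parameter 0, and use $\sum_{j\le k}x_j^\alpha=O(k\ln(2k))$. ∎

By Theorem 2, these sizes are optimal up to logarithmic factors when $k\ge2\Lambda$ and $\mu\le k^{a\alpha}$.

| Bound | Error guarantee | Size | Size at $\mu=k$ |
|---|---|---|---|
| Li et al. [1] | (1) | $\mu^2k$ | $k^3$ |
| Munteanu and Omlor [5] | relative, hence (2) | $\mu(H)d\ge\mu k$ | $\ge k^2$ |
| Alishahi et al. [6], unit rows | (2), either $\alpha$ | $k^2$ | $k^2$ |
| Theorem 1 | (2), $\alpha=2$ | $\sqrt\mu\,k$ | $k^{3/2}$ |
| Theorem 1 | (2), $\alpha=1$ | $k$ | $k$ |

Table 1: Coreset sizes for $\sigma_j\propto1/j$ and $\tau=\sigma_{k+1}$, omitting $\epsilon^{-2}$ and logarithms.

## 4 Conclusion

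The quantity $D$ in (3) describes how PCA, regularization and classification complexity together govern coreset size. It gives a guarantee for all coefficient vectors, with an adjustable additive term or with none. It also shows that spectral decay can weaken or replace the assumption of small $\mu$.

Our optimality statement is a worst case over matrices with a given spectrum and complexity bound, and it concerns nonnegatively weighted subsets of rows. It does not settle spectra dominated by fewer than $2\Lambda$ components, nor the exact logarithmic factors.

## Supplementary Section 1: Standard tools

We use the following published results, with $m\ge3$.

**(T1) Lewis weights [14].** Let $\mathcal V\subseteq\mathbb R^n$ have dimension $s$. There are weights $\omega_i\ge0$ and unit vectors $\theta_i\in\mathbb R^s$ with $\sum_i\omega_i\theta_i\theta_i^\top=I$ and $\mathcal V=\{(\omega_i\langle\theta_i,\xi\rangle)_i:\xi\in\mathbb R^s\}$. The Lewis weights of a matrix are those of its column space, and they are zero if $s=0$.

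Taking traces gives $\sum_i\omega_i=s$. If $z\in\mathcal V$ corresponds to $\xi$, then $\xi=\sum_iz_i\theta_i$, so $|z_i|\le\omega_i\|z\|_1$.

**(T2) Sudakov's inequality [15].** Let $\gamma$ be a standard Gaussian vector. A set $\mathcal K$ with $\mathbb E\sup_{\xi\in\mathcal K}\langle\gamma,\xi\rangle\le W$ is covered by at most $\exp(CW^2/\eta^2)$ Euclidean balls of radius $\eta$.

**(T3) Dual Sudakov inequality [15].** Given $m$ linear forms of norm at most $K$, the Euclidean unit ball has a partition into at most $\exp(CK^2\ln m/\eta^2)$ cells, on each of which every form varies by at most $\eta$.

**(T4) Symmetrization and Dudley's bound [12, 15].** Let $i_1,\dots,i_m$ be i.i.d., and let $\mathcal G$ be a bounded class of functions on a finite set, with $0\in\mathcal G$. Put

$$Z=\sup_{g\in\mathcal G}\Big|\frac1m\sum_sg(i_s)-\mathbb Eg\Big|,\qquad \|g\|_m^2=\frac1m\sum_sg(i_s)^2.$$

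Let $\mathcal N(\eta)$ be the covering number of $\mathcal G$ in $\|\cdot\|_m$. Then

$$\mathbb EZ\le C\,\mathbb E\inf_{\eta_0>0}\Big(\eta_0+m^{-1/2}\int_{\eta_0}^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta\Big).$$

**(T5) Talagrand's inequality [16].** If also $0\le g\le K$ and $\mathbb Eg\le1$ for all $g\in\mathcal G$, then with probability at least $1-\delta$,

$$Z\le2\,\mathbb EZ+C\sqrt{K\ln(1/\delta)/m}+CK\ln(1/\delta)/m.$$

The next estimate is a form of the covering bound in [11]. We include a proof to show that it does not depend on $n$.

**Lemma 2.** *In (T1), suppose $s\le m$, and fix $m$ indices. For every $\eta>0$, the set $\{z\in\mathcal V:\|z\|_1\le1\}$ has a partition into at most $\exp(C\ln m/\eta)$ cells, on each of which $z_i$ varies by at most $\eta\omega_i$ for every fixed index $i$.*

*Proof.* Let $T=\sqrt{2\ln m}$. For $z$ in this set we have $|z_i|\le\omega_i$, so

$$\langle\gamma,\xi\rangle=\sum_iz_i\langle\gamma,\theta_i\rangle\le T+\sum_i\omega_i(|\langle\gamma,\theta_i\rangle|-T)^+ .$$

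The right side has expectation at most $T+se^{-T^2/2}\le C\sqrt{\ln m}$. By (T2), the vectors $\xi$ are covered by $\exp(C\ln m/\eta)$ balls of radius $\sqrt\eta$. By (T3), each ball splits into $\exp(C\ln m/\eta)$ cells on which the $m$ forms $\langle\theta_i,\cdot\rangle$ vary by at most $\eta$. ∎

## Supplementary Section 2: Proof of Theorem 1

Multiplying each row by $-y_i$, we may assume that all labels are $-1$. This does not change the singular values, $\mu$ or the sampling distribution. The loss of row $i$ is now $\ell(z_i)$, where $z=H\beta$.

Since $\ell'=1-e^{-\ell}\le\min\{1,\ell\}$, we have

$$|\ell(t)-\ell(t')|^2\le|t-t'|^\gamma\max\{\ell(t),\ell(t')\}\qquad(\gamma=1,2).\tag{5}$$

**Proof of Lemma 1.** Let $e=(H-H_k)\beta$ and $L_k=L(\beta;H_k)$. Then

$$\|e\|_\alpha^\alpha\le n(\|e\|_2/\sqrt n)^\alpha\le x_{k+1}^\alpha R_\alpha(\beta).$$

By (5) and the AM–GM inequality, $\ell(t')\le2\ell(t)+|t-t'|^\alpha$. Hence $L_k\le2L(\beta;H)+\|e\|_\alpha^\alpha$.

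Since $\ell(t)\ge t^+$, Definition 1 gives $\|H_k\beta\|_1\le2\mu L_k$. Summing the inequality $1\le|t|+4\ell(t)$ over the entries of $H_k\beta$ gives $n\le6\mu L_k$. Finally, $\|e\|_1\le n+\|e\|_\alpha^\alpha$. Therefore

$$n+\|H\beta\|_1\le14\mu L_k+\|e\|_\alpha^\alpha\le28\mu L(\beta;H)+15\mu x_{k+1}^\alpha R_\alpha(\beta)\le28MF(\beta).\qquad∎$$

**Normalization.** If $M>1+x_1^\alpha$, replace $(k,\mu)$ by $(0,1)$. This leaves every $\psi_j$ unchanged, and $k_*=0$ in both cases, so the sampling distribution is unchanged too. We may thus assume $M\le1+x_1^\alpha$. It follows that $M\le2D$: either $x_1<1$ and $M\le2$, or $\psi_1\ge M-1$. We also have $m\ge3D\ge k_*$.

Put $\nu_i=np_i$. By (4), $\nu_i\ge1/3$ and $n\pi_i\le3D\nu_i$. For $\rho\ge1/(28M)$, define

$$T_\rho=\{\beta:F(\beta)\le n\rho\},\qquad \mathcal G_\rho=\Big\{i\mapsto\frac{\ell((H\beta)_i)}{\nu_i\rho}:\beta\in T_\rho\Big\}.$$

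Every $g\in\mathcal G_\rho$ is nonnegative and has mean at most 1 under $p$.

**Splitting the spectrum.** For $\beta\in T_\rho$, the vector $b=\tau V^\top\beta/(\sqrt n\rho^{1/\alpha})$ has norm at most 1. Write $H\beta=z^{\rm head}+z^{\rm tail}$ with $z^{\rm head}=H_{k_*}\beta$. Then

$$z_i^{\rm tail}=\rho^{1/\alpha}\sqrt{\nu_i}\sum_{j>k_*}c_{ij}b_j,\qquad c_{ij}=\sqrt{n/\nu_i}\;U_{ij}x_j.$$

Let $1\le t\le M^{1/\alpha}$. If $x_j\le t$, then $x_j^2\le t^{2-\alpha}\psi_j$. If $x_j>t$, then $\psi_j\ge t^\alpha$. Consequently

$$\sum_{j:\,x_j\le t}c_{ij}^2\le3t^{2-\alpha}D,\qquad \#\{j:x_j>t\}\le D/t^\alpha.\tag{6}$$

Since $M\rho\ge1/28$, we have $(M\rho)^{1/\alpha}\le6M\rho$. Thus

$$\|z^{\rm tail}\|_1\le\sqrt n\|z^{\rm tail}\|_2\le n(M\rho)^{1/\alpha}\le6nM\rho,$$

and Lemma 1 gives

$$\|z^{\rm head}\|_1\le34nM\rho.\tag{7}$$

**Lemma 3.** *Every $g\in\mathcal G_\rho$ satisfies $g\le CD$.*

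*Proof.* By (T1) and (7), $|z_i^{\rm head}|\le34\rho nM\omega_i\le102D\rho\nu_i$. By (6) with $t=M^{1/\alpha}$,

$$|z_i^{\rm tail}|\le(M\rho)^{1/\alpha}\sqrt{3D\nu_i/M}\le6\rho\sqrt{3MD\nu_i}\le CD\rho\nu_i.$$

Also $\ln2\le84M\rho\nu_i$. Now use $\ell(t)\le\ln2+|t|$. ∎

**Lemma 4.** *Fix the sample $i_1,\dots,i_m$, and let $G\ge1$ bound $\frac1m\sum_sg(i_s)$ for all $g\in\mathcal G_\rho$. For every $u\ge1/m$, the class $\mathcal G_\rho$ is covered by at most $\exp(CD\ln m/u^2)$ sets of $\|\cdot\|_m$-diameter at most $Cu\sqrt G$.*

*Proof.* Put

$$\kappa=\max\{u,u^{2/\alpha}\},\qquad t=\big(\min\{\max\{1,u^2\},M\}\big)^{1/\alpha}.$$

For both values of $\alpha$ we have $t^{2-\alpha}/\kappa^2\le1/u^2$. We partition $T_\rho$ in three ways. Each partition has at most $\exp(CD\ln m/u^2)$ cells, and each bound on variation refers to all sampled indices $i$.

*Components $j\le k_*$.* Apply Lemma 2 to $z^{\rm head}/(34nM\rho)$ with $\eta=u^2/(102D)$. On each cell, $z_i^{\rm head}$ varies by at most $34nM\rho\eta\omega_i\le u^2\rho\nu_i$.

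*Components $j>k_*$ with $x_j>t$.* There are none if $t^\alpha=M$. Otherwise (6) shows that there are at most $D/u^2$. On these coordinates, the form $\sum_jc_{ij}b_j$ has norm at most $\sqrt{3MD}\le m$. The unit ball in dimension $s$ splits into at most $(5m^2)^s$ cells of diameter $m^{-2}$. On each cell the form varies by at most $1/m\le\kappa$.

*Components with $x_j\le t$.* By (6) and (T3), a partition into $\exp(Ct^{2-\alpha}D\ln m/\kappa^2)$ cells makes the corresponding form vary by at most $\kappa$.

Take $\beta,\beta'$ in one cell of the common refinement. Let $g,g'$ be the associated functions, and let $\Delta=H(\beta-\beta')$. For each sampled $i$, at least one of the inequalities

$$|\Delta_i|\le2u^2\rho\nu_i,\qquad |\Delta_i|\le4\kappa\rho^{1/\alpha}\sqrt{\nu_i}$$

holds. By (5),

$$|g(i)-g'(i)|^2\le\frac{|\Delta_i|^\gamma}{\nu_i\rho}\,(g(i)+g'(i))\qquad(\gamma=1,2).$$

If the first inequality holds, the fraction is at most $2u^2$ for $\gamma=1$. If the second holds and $\kappa=u^{2/\alpha}$, the fraction is at most $Cu^2$ for $\gamma=\alpha$. In the remaining case $\alpha=1$ and $\kappa=u$, and the Lipschitz property gives $|g(i)-g'(i)|\le|\Delta_i|/(\nu_i\rho)\le Cu$.

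In all cases, $|g(i)-g'(i)|^2\le Cu^2(1+g(i)+g'(i))$. Averaging over the sample proves the lemma. ∎

**Concentration.** Consider the levels $\rho=2^j/(28M)$ for $j=0,1,\dots$, stopping at the first level $\rho_{\max}\ge24/\epsilon$. There are at most $m$ levels. Let $\mathcal G$ be the union of their classes together with the zero function. Define $Z$ as in (T4), and put $G=1+Z$.

By Lemma 3, $\|g\|_m\le C\sqrt{DG}$ on $\mathcal G$, so $\mathcal N(\eta)=1$ above this radius. For $C\sqrt G/m\le\eta\le C\sqrt{DG}$, Lemma 4 gives

$$\ln\mathcal N(\eta)\le\ln(m+1)+\frac{CDG\ln m}{\eta^2}\le\frac{C'DG\ln m}{\eta^2}.$$

By (T4) and Jensen's inequality,

$$\mathbb EZ\le\vartheta\sqrt{1+\mathbb EZ},\qquad \vartheta=C\sqrt{D\ln^3m/m}.$$

If the constant in Theorem 1 is large enough, then $\vartheta\le\epsilon/32$, and so $\mathbb EZ\le\epsilon/16$. Lemma 3 and (T5) now give $Z\le\epsilon/4$ with probability at least $1-\delta$. Assume this event.

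**All coefficient vectors.** Let $E(\beta)=L(\beta;\tilde H)-L(\beta;H)$. On $T_\rho$ we have $|E(\beta)|\le n\rho Z$. If $F(\beta)\le n\rho_{\max}$, Lemma 1 provides a level with $F(\beta)\le n\rho\le2F(\beta)$, and (2) follows.

Otherwise put $S=n\rho_{\max}\ge24n/\epsilon$. By continuity, $\beta=t\beta_0$ with $t>1$ and $F(\beta_0)=S$. Convexity and $F(0)=n\ln2$ give $F(\beta)\ge t(S-n)\ge tS/2$.

Define $E_+$ as $E$, with $\ell(z)$ replaced by $z^+$. It is positively homogeneous. Since $0\le\ell(z)-z^+\le\ln2$ and $\sum_iw_i\le3n$, we have $|E-E_+|\le3n$ everywhere. Hence

$$|E(\beta)|\le t(|E(\beta_0)|+3n)+3n\le t(\epsilon S/4+6n)\le\epsilon tS/2\le\epsilon F(\beta).$$

This proves Theorem 1. ∎

## Supplementary Section 3: Proof of Theorem 2

The last assertion follows from the first, because $\sum_{j\ge2\Lambda}\psi_j\le\ln d\cdot\max_{r\ge2\Lambda}r\psi_r$. Fix $r$ and put

$$B=r-\Lambda\ge r/2,\qquad\bar\psi=\max\{1,\psi_r\},\qquad\eta_0=\min\{1,x_r\},\qquad\zeta=\min\{1,x_\Lambda\}.$$

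If $\alpha=2$, then $\zeta=1$ by assumption. The definitions therefore give

$$\psi_r=\bar\psi\eta_0^2,\qquad x_\Lambda^\alpha\ge\zeta\bar\psi,\qquad(x_r/\eta_0)^\alpha\ge\bar\psi,\qquad\zeta^\alpha=\zeta.\tag{8}$$

### Step 1: The matrix

The construction has three parameters: an integer $\mu_0\in[1,\mu]$ and powers of two $P=2^p\le\bar\psi$ and $Q=2^q\le\epsilon^{-2}$. These satisfy $p+2q+2\le\Lambda$.

Let $\mathcal S=\{(t,t^3):t\in\mathbb F_Q\}$, viewed as a subset of $\{0,1\}^{2q}$. For $q=0$, let $\mathcal S$ consist of the empty string. This is the usual BCH construction (compare [17]).

Four elements of $\mathcal S$ sum to zero modulo 2 only if they are equal in pairs. Indeed, $t_1^3+t_2^3=(t_1+t_2)^3+t_1t_2(t_1+t_2)$, so a nonzero sum and the sum of cubes determine $\{t_1,t_2\}$.

For $e\in\mathbb R^{\mathcal S}$ and uniform $\phi\in\{0,1\}^{2q}$, put $X=\sum_\xi(-1)^{\langle\phi,\xi\rangle}e_\xi$. The pairing property gives $\mathbb EX^4\le3\|e\|_2^4$, while $\mathbb EX^2=\|e\|_2^2$. By Hölder's inequality,

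$$\mathbb E|X|\ge\|e\|_2/\sqrt3\ge\|e\|_1/\sqrt{3Q}.\tag{9}$$

A *type* is a triple $(j,u,\xi)\in[B]\times\{0,1\}^p\times\mathcal S$, and $j$ is its *block*. Take $d$ copies of each type, so that functions of the type become vectors in $\mathbb R^N$ with $N=dBPQ$.

Let $\mathcal V_1$ be the space of real affine functions of $(u,\xi)$. Let $\mathcal V_2$ be spanned by $\mathcal V_1$ and all functions of $j$. Their dimensions are at most $\Lambda-1$ and $r-1$. We can therefore choose orthonormal vectors $g_i\in\mathbb R^N$, for $i\in[d]\setminus\{k+1\}$, such that

$$\mathcal V_1\subseteq\operatorname{span}\{g_i:i\le\Lambda\},\qquad\mathcal V_2\subseteq\operatorname{span}\{g_i:i\le r\}.$$

Put $(a,b)=(1,\mu_0)$ if $\alpha=1$, and $(a,b)=(\mu_0,1)$ if $\alpha=2$. Thus $ab=ab^\alpha=\mu_0$. Let $n=(a+1)N$, and for $z\in\mathbb R^N$ define

$$\Gamma z=(\underbrace{bz,\dots,bz}_{a},-z),\qquad s=(\underbrace{\mathbf 1/\mu_0,\dots,\mathbf 1/\mu_0}_{a},\mathbf 1).$$

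We call the first $aN$ rows *primary* and the last $N$ rows *mirrored*. The map $\Gamma$ is a multiple of an isometry, and $s$ is orthogonal to its range.

For $i\ne k+1$, let column $i$ of $H$ be $\sigma_i\Gamma g_i/\|\Gamma g_i\|_2$. If $k<d$, let column $k+1$ be $\sigma_{k+1}s/\|s\|_2$. Set all labels to $-1$.

The columns are orthogonal, so $H$ has the prescribed singular values and $H_k$ retains the first $k$ columns. Every vector in the range of $H_k$ has the form $\Gamma z$. Its positive and negative parts have $\ell_1$ norms $\mu_0\|z^+\|_1+\|z^-\|_1$ and $\mu_0\|z^-\|_1+\|z^+\|_1$. Hence $\mu(H_k)\le\mu_0\le\mu$.

We specify queries by $Y=H\beta$. If $Y$ lies in the span of the first $i$ columns, then

$$R_\alpha(\beta)\le n\Big(\frac{\|Y\|_2}{x_i\sqrt n}\Big)^\alpha.\tag{10}$$

For $Y=\Gamma z$, this is at most $2\mu_0N(\|z\|_\infty/x_i)^\alpha$. For $Y=\gamma s$ with $\gamma>0$, it is at most $2N(\gamma/x_{k+1})^\alpha$, because $\|s\|_2^2\le2N$, and $n=2N$ when $\alpha=1$.

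Let $w$ be a coreset of size $m$ satisfying (2). The query $\beta=0$ gives $|\sum_iw_i-n|\le\epsilon n$.

### Step 2: The queries

In Steps 2 and 3, take $\mu_0=\lfloor\mu\rfloor$, so that

$$\bar\psi\le M\le4\mu_0\max\{1,x_{k+1}^\alpha\}.\tag{11}$$

Let $\eta=\Lambda\eta_0/\zeta\le\Lambda$. Fix $v\in\{0,1\}^p$ and $\phi\in\{0,1\}^{2q}$. For $t\in\{0,\dots,2q+1\}$ and $J\subseteq[B]$, define

$$z_{t,J}(j,u,\xi)=4\Lambda\Big(\langle\phi,\xi\rangle-t+\tfrac12-(2q+1)\operatorname{dist}(u,v)\Big)+\eta\,\mathbf 1[j\in J].$$

The inner product is over the integers, and $\operatorname{dist}$ is Hamming distance. The first summand lies in $\mathcal V_1$ and has absolute value between $2\Lambda$ and $\Lambda^3-2\Lambda$. Thus $z=z_{t,J}$ satisfies $\Lambda\le|z|\le\Lambda^3$. It is positive exactly when $u=v$ and $\langle\phi,\xi\rangle\ge t$, and it is then at most $8\Lambda(q+1)$.

If $x_{k+1}<1$, put $\chi=1$ and use the query $Y=\Gamma z$. Otherwise put $\chi=0$ and use

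$$Y=\Gamma\Big(z+\frac{\gamma}{\mu_0b}\mathbf 1\Big)-\gamma s,\qquad\gamma=2\Lambda^3.$$

In both cases the primary entries of $Y$ are $bz$. The mirrored entries are $-z$ if $\chi=1$, and at most $-\Lambda^3$ if $\chi=0$. Every entry has absolute value at least $\Lambda$, so

$$0\le\ell(Y_i)-Y_i^+\le e^{-\Lambda}\le\epsilon/\bar\psi.\tag{12}$$

By (8), (10) and (11), the contributions to $F$ are bounded as follows.

| Contribution | Upper bound |
|---|---|
| $\sum Y_i^+$ over primary rows | $8\mu_0N\Lambda(q+1)/P$ |
| $\sum Y_i^+$ over mirrored rows | $\chi N\Lambda^3\le4\mu_0N\Lambda^3/\bar\psi$ |
| $\sum_i(\ell(Y_i)-Y_i^+)$ | $2\mu_0N/\bar\psi$ |
| Penalty of the part in $\Gamma\mathcal V_1$ | $2\mu_0N(3\Lambda^3/x_\Lambda)^\alpha\le18\mu_0N\Lambda^6/(\zeta\bar\psi)$ |
| Penalty of $\eta\Gamma\mathbf 1_J$ | $2\mu_0N(\eta/x_r)^\alpha\le2\mu_0N\Lambda^2/(\zeta\bar\psi)$ |
| Penalty of $\gamma s$, if $\chi=0$ | $2N(\gamma/x_{k+1})^\alpha\le32\mu_0N\Lambda^6/\bar\psi$ |

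The penalty of a sum of three vectors is at most three times the sum of their penalties. Hence

$$F\le C\,\frac{\mu_0N\Lambda W}{\zeta P},\qquad W=q+1+\frac{P\Lambda^5}{\bar\psi}.$$

Combining this with (2), (12) and $\sum_iw_i\le2n$ gives

$$\Big|\sum_i(w_i-1)Y_i^+\Big|\le C\epsilon\,\mu_0dBQ\,\Lambda W/\zeta.\tag{13}$$

### Step 3: Reading off the weights

For each type, define

$$e(j,u,\xi)=\frac{b\sum_{\rm primary}w_i+\chi\sum_{\rm mirrored}w_i}{d(\mu_0+\chi)}-1,$$

where the sums run over the rows of that type. A type absent from the coreset has $e=-1$. Since $(-z)^+=z^+-z$,

$$\sum_i(w_i-1)Y_i^+=d(\mu_0+\chi)\sum_{\rm types}e\,z^+-\chi\sum_{\text{all mirrored rows}}(w_i-1)z_i.$$

For $0\le t\le2q$, combine the four queries $z_{t,J},z_{t,\emptyset},z_{t+1,J},z_{t+1,\emptyset}$ with signs $+,-,-,+$. The vectors themselves sum to zero, so the linear term cancels. Their positive parts sum to

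$$\eta\,\mathbf 1[\,j\in J,\ u=v,\ \langle\phi,\xi\rangle=t\,].$$

Therefore (13) gives

$$\Big|\sum_{j\in J}\ \sum_{\xi:\langle\phi,\xi\rangle=t}e(j,v,\xi)\Big|\le C\epsilon BQW/\eta_0.$$

Let $X_j(\phi)=\sum_\xi(-1)^{\langle\phi,\xi\rangle}e(j,v,\xi)$. Sum over $t$ with signs $(-1)^t$. Taking $J=\{j:X_j(\phi)>0\}$ and then its complement, we obtain

$$\sum_j|X_j(\phi)|\le C\epsilon(q+1)BQW/\eta_0.$$

Now average over $\phi$ and apply (9). For an absolute constant $C_1\ge1$ and every $v$,

$$\frac1{BQ}\sum_{j,\xi}|e(j,v,\xi)|\le\Xi:=C_1\epsilon\sqrt Q\,(q+1)W/\eta_0.$$

Each absent type contributes 1 to the sum. Consequently

$$\Xi\le\tfrac12\quad\Longrightarrow\quad m\ge BPQ/2.\tag{14}$$

### Step 4: Choice of parameters

Set $\epsilon_0=\min\{1/100,1/(4C_1)\}$.

**Case A: $\eta_0\ge4C_1\epsilon\Lambda^6$.** Take the largest powers of two with $P\le\bar\psi$ and $Q\le(\eta_0/(4C_1\epsilon\Lambda^6))^2$. Then $(q+1)W\le2\Lambda^6$, so $\Xi\le1/2$. By (8) and (14), $m\ge c\,r\psi_r/(\epsilon^2\Lambda^{12})$.

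Outside Case A, (8) gives

$$\psi_r/\epsilon^2\le C\Lambda^{12}\bar\psi.\tag{15}$$

**Case B: Case A fails and $\bar\psi\ge\Lambda^5$.** Here $\eta_0=1$. Take $Q=1$, and let $P$ be the largest power of two not exceeding $\bar\psi/\Lambda^5$. Then $W\le2$ and $\Xi\le2C_1\epsilon\le1/2$. By (14), $m\ge r\bar\psi/(8\Lambda^5)$. Together with (15), this gives the required bound.

**Case C: Case A fails and $\bar\psi<\Lambda^5$.** Now $\psi_r/\epsilon^2\le\min\{C\Lambda^{17},x_r^2/\epsilon^2\}$. It suffices to prove

$$m\ge cB\min\{1,x_r^2/\epsilon^2\}.\tag{16}$$

Use the matrix of Step 1 with $\mu_0=P=Q=1$, so that $n=2N$ and $\Gamma z=(z,-z)$. Let $J$ be the set of blocks met by the coreset, and let $f=|J|/B\le m/B$. We may assume $f\le1/4$. Put $\Phi(t)=\ell(t)+\ell(-t)$, so that $|t|\le\Phi(t)\le|t|+2\ln2$.

Suppose $\alpha=1$, and consider the two queries $\pm T\,\Gamma\mathbf 1_J$ with $T>0$. Their coreset losses sum to $\Phi(T)\sum_iw_i\ge(1-\epsilon)nT$. Their true losses sum to at most $n(fT+2\ln2)$. By (10), each has penalty at most $nT\sqrt f/x_r$. Letting $T\to\infty$ in (2) gives

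$$1-\epsilon\le(1+\epsilon)f+2\epsilon\sqrt f/x_r.$$

Hence $f\ge x_r^2/(16\epsilon^2)$, which proves (16).

Suppose $\alpha=2$. Put $\theta=100\epsilon\le1$, and assume for contradiction that $f\le x_r^2/\theta^2$. Consider the queries

$$\Gamma((1+\theta)\mathbf 1)\qquad\text{and}\qquad\Gamma(\mathbf 1+\theta\mathbf 1_J).$$

Since $\mathbf 1\in\mathcal V_1$, $\mathbf 1_J\in\mathcal V_2$ and $x_\Lambda\ge1$, (10) bounds each penalty by $4n$. Each loss is at most $N\Phi(2)\le2n$, so $F\le6n$ for both queries.

The two queries agree on every row of the coreset. By (2), their true losses differ by at most $12\epsilon n$. However, $\Phi'(t)=\tanh(t/2)\ge0.46$ for $t\ge1$, so the actual difference is

$$N(1-f)\big(\Phi(1+\theta)-\Phi(1)\big)\ge n\theta/6>12\epsilon n.$$

This contradiction proves (16) and completes the proof of Theorem 2. ∎
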